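\documentclass[a4paper, conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the recovery theorem for bilevel causal signals and positive sampling kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal signal $x$ with values $0$ and $1$, whose transitions are at least $T$ apart, can be recovered from the samples $x*h(nT)$, $n\ge 1$, whenever the kernel $h$ is causal and positive on $(0,T)$. Ramesh, Atallah and Sun proved this by an induction over the sampling periods with four cases. This note derives it from one observation: once two such signals begin to differ, their difference cannot change sign before the next sample is taken. The resulting integral proves uniqueness and gives a formula for every transition position. For kernels that are also bounded, and bounded away from zero on $(0,T)$, a similar argument gives a stability estimate on finite time intervals.
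\end{abstract}

\section{Introduction}

Fix a sampling period $T>0$, and write $\chi_E$ for the indicator function of a set $E$. A {\em bilevel causal signal} is a function
\begin{equation}\label{signal}
x=\sum_{i=1}^{N}\chi_{[t_{2i-1},t_{2i})},\qquad 0\le t_1<t_2<\cdots,
\end{equation}
where $0\le N\le\infty$. For finite $N$ we also allow $t_{2N}=\infty$, so that a signal may end at either level. The finite $t_i$ are the {\em transition positions} of $x$, and
\[
R=\sup_{1\le i<2N}\frac{1}{t_{i+1}-t_i}
\]
is its {\em maximal local rate of innovation}, with $R=0$ if $x=0$. Thus $R\le 1/T$ says that $x$ is a right-continuous step function whose jumps are at least $T$ apart. The available data are
\begin{equation}\label{samples}
x*h(nT)=\int_0^{nT}x(t)h(nT-t)\,dt,\qquad n\ge 1.
\end{equation}
Here $h$ is a {\em causal sampling kernel}: it vanishes on $(-\infty,0)$, and it is locally integrable, so that the samples are defined.

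Sampling at the rate of innovation goes back to Vetterli, Marziliano and Blu \cite{vmb}, who recovered bilevel signals using the box and hat splines as kernels; see \cite{dvb,sun} for later parts of the general theory. Ramesh, Atallah and Sun \cite[Theorem 1]{ras} showed that, when $R\le 1/T$, any causal kernel that is positive on $(0,T)$ will do. Theirs is the only earlier proof in this generality known to us. It treats the first sampling period, and then passes from each period to the next through four cases, according to the last transition found.

In this note we prove the same theorem by comparing two signals at the first time they differ. Their common past cancels, periods without a transition need no attention, and upward and downward transitions are handled together. Uniqueness then requires no induction, case analysis or inverse function. The reconstruction formula is a special case of the same integral.

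The ingredients have precedents. Locating a transition by inverting the primitive of $h$ at a corrected sample is taken from \cite{ras}. That the values $0$ and $1$ force the sign of a difference is a classical device in uniqueness proofs for sets; see for instance \cite{flrs}. Finding one innovation at a time from the first nonzero measurements is used for time-encoded signals by Alexandru and Dragotti \cite{ad}, and by Florescu \cite{florescu}, who subtracts each recovered pulse much as we subtract each step.

\section{Exact recovery of bilevel causal signals}\label{recovery.section}

This section contains the theorem of \cite{ras}, its complete proof, and the resulting algorithm. We write $H(t)=\int_{-\infty}^t h(s)\,ds$. If $h>0$ on $(0,T)$, then $H$ is strictly increasing on $[0,T]$, and $H^{-1}$ denotes the inverse of this restriction.

\smallskip

\begin{theorem}\label{recovery.tm}
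Let $h$ be a causal sampling kernel that is positive on $(0,T)$. Then the samples (\ref{samples}) determine $x$ among the bilevel causal signals with $R\le 1/T$, and every such signal can be recovered from them explicitly.
\end{theorem}

\smallskip

\begin{IEEEproof}
Let $x$ and $\tilde x$ be two distinct such signals, and let $a$ be the first time at which they differ. One of them has a transition at $a$, so it is identically $0$ or identically $1$ on $[a,a+T)$. Hence $x-\tilde x$ does not change sign there. For the integer $n$ with $a<nT\le a+T$, it follows that
\begin{multline}\label{key}
|x*h(nT)-\tilde x*h(nT)|\\
=\int_a^{nT}|x(t)-\tilde x(t)|\,h(nT-t)\,dt>0,
\end{multline}
since $h>0$ on $(0,T)$ and $|x-\tilde x|=1$ just to the right of $a$. This proves uniqueness.

To compute $t_k$ from $t_1,\dots,t_{k-1}$, let $\tilde x$ be the signal with only these $k-1$ transitions ($\tilde x=0$ for $k=1$). If all its samples agree with those of $x$, then $x=\tilde x$. Otherwise $a=t_k$ and $|x-\tilde x|=1$ on $[a,a+T)$, so the integral in (\ref{key}) equals $H(nT-t_k)$. Thus
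\begin{equation}\label{formula}
t_k=nT-H^{-1}\big(|x*h(nT)-\tilde x*h(nT)|\big).
\end{equation}
The earlier samples agree by (\ref{samples}), so $n$ is known: it is the first index at which the samples of $x$ and $\tilde x$ differ.
\end{IEEEproof}

\smallskip

The $k$-th transition contributes $(-1)^{k-1}\chi_{[t_k,\infty)}$ to the signal, and hence $(-1)^{k-1}H(nT-t_k)$ to its $n$-th sample. Formula (\ref{formula}) can therefore be applied to the first $K$ samples as follows.

\smallskip

{\bf Recovery Algorithm}:
\begin{quote}
{\em Step 1}: Put $k=1$ and $r_j=x*h(jT)$ for $1\le j\le K$.

{\em Step 2}: Stop if every $r_j$ vanishes. Otherwise take the least $n$ with $r_n\ne0$, and output $t_k=nT-H^{-1}(|r_n|)$.

{\em Step 3}: Add $(-1)^kH(jT-t_k)$ to each $r_j$, increase $k$ by one, and return to Step 2.
\end{quote}

\smallskip

The index $n$ in (\ref{formula}) is at most $K$ exactly when $t_k<KT$. So the output consists of all the transition positions in $[0,KT)$. The number $N$ need not be known and may be infinite.

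We remark that the proof also covers two extensions mentioned in \cite{ras}, to nonuniform sampling and to signals with at most one transition per sampling period. Let $0=s_0<s_1<\cdots$ tend to infinity with gaps at most $T$, and consider the signals with at most one transition in each $[s_{n-1},s_n)$, $n\ge1$. To recover them from $x*h(s_n)$, $n\ge 1$, replace $nT$ in the proof by the first $s_n>a$, and $[a,a+T)$ by $[a,s_n)$.

\section{Stability on finite time intervals}

Recovery from noisy samples is studied in \cite{ras} through examples and simulations. In this section, which is not needed for Theorem \ref{recovery.tm}, we make the sign argument quantitative. The difference of two signals may now change sign within a sampling period, but only to the extent that the signals differed earlier.

\smallskip

\begin{theorem}\label{stability.tm}
Let $h$ be a causal sampling kernel with $h\ge A>0$ on $(0,T)$ and $|h|\le B$ everywhere. Let $x$ and $\tilde x$ be bilevel causal signals, both with $R\le 1/T$, whose $n$-th samples differ by at most $\epsilon$ for $1\le n\le K$. Then
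\begin{equation}\label{stability.eq}
\int_0^{KT}|x(t)-\tilde x(t)|\,dt\le\Big(2+\frac{2B}{A}\Big)^{K}\frac{\epsilon}{A}.
\end{equation}
\end{theorem}

\smallskip

\begin{IEEEproof}
Put $d=x-\tilde x$, $E_n=\int_0^{nT}|d(t)|\,dt$ and $C=2+2B/A$. As $E_0=0$ and $1+C+\dots+C^{K-1}\le C^K$, it suffices to show that
\begin{equation}\label{recursion}
E_n\le CE_{n-1}+\epsilon/A,\qquad 1\le n\le K.
\end{equation}
This is clear if $d$ vanishes on $I=[(n-1)T,nT)$. Otherwise let $a$ be the first point of $I$ with $d(a)\neq0$. Exchanging the signals if necessary, assume that $d(a)=1$.

Let $S=\{t\in I: d(t)=-1\}$. For $t\in S$, both signals have a transition in $(a,t]$, and hence neither has one in $(t-T,a]$. So $d(t-T)=d(a)=1$. Since $t-T<(n-1)T$, the measure of $S$ satisfies $|S|\le E_{n-1}$. Splitting the integral $d*h(nT)$ over $I\setminus S$, $S$ and $[0,(n-1)T)$, we get
\begin{align*}
\epsilon&\ge A(E_n-E_{n-1}-|S|)-B|S|-BE_{n-1}\\
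&\ge AE_n-(2A+2B)E_{n-1},
\end{align*}
which is (\ref{recursion}).
\end{IEEEproof}

\smallskip

Suppose that the first $K$ samples of $x$ carry noise of size at most $\delta$. Then (\ref{stability.eq}) holds with $\epsilon=2\delta$ for every $\tilde x$ with $R\le 1/T$ that fits the noisy data to within $\delta$. We make no such claim for the algorithm of Section \ref{recovery.section}, whose test for zero presumes exact data. The next example shows that the constant in (\ref{stability.eq}) must in general grow exponentially with $K$.

\smallskip

\begin{example}
Let $T=1$, $h=\chi_{[0,1)}+2\chi_{[1,2)}$ and $0<\epsilon<2^{-K}$. Let $x$ and $\tilde x$ have the transition positions $i-\frac12$ and $i-\frac12+2^{i-1}\epsilon$ respectively, where $1\le i\le K$. Both have $R\le1$, and the integral of $x-\tilde x$ over $[n-1,n)$ is $(-2)^{n-1}\epsilon$ for $1\le n\le K$. The first samples therefore differ by $\epsilon$, and the $n$-th samples by
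\[
(-2)^{n-1}\epsilon+2(-2)^{n-2}\epsilon=0,\qquad 2\le n\le K.
\]
Yet the left side of (\ref{stability.eq}) equals $(2^K-1)\epsilon$.
\end{example}

\section{Conclusion}

When the kernel is causal and positive on $(0,T)$, two bilevel causal signals with $R\le 1/T$ are told apart by the first sample taken after they begin to differ. This is the content of (\ref{key}). It yields the uniqueness in the theorem of Ramesh, Atallah and Sun, and, when one signal is the part of the other found so far, the reconstruction as well.

\end{document}
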